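# Dimensionality Reduction from a Single Extracted Feature: Nearly Tight Selection Bounds in Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting a feature means reading one column of the data matrix. Extracting a feature means multiplying the whole matrix by a vector. We ask how many rows and columns must be read to compete with rank-$r$ PCA when only **one** extraction is allowed. For every unitarily invariant norm we determine, up to factors logarithmic in the dimension, the number of reads needed to select rows or columns whose span is within a factor 4 of the PCA error. The answer is an explicit function of the norms of identity matrices. For the Schatten $p$-norms with $0<p\le 2$ we also compute a matrix of rank at most $r$ that is within $1+\epsilon$ of PCA. For fixed $p$ and $\epsilon$ this takes $\tilde O(r^{\max(1,p)})$ reads, independently of the dimensions and the conditioning of the data, and the exponent is optimal. Thus one extraction and nearly $r$ reads suffice in the nuclear norm, while the Frobenius norm needs about $r^2$ reads. For $p>2$ no bound independent of the dimensions is possible. The algorithms are randomized and assume exact arithmetic, and the lower bounds assume that $r$ exceeds an absolute constant.

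## 1 Introduction

Let $X$ be an $m\times n$ matrix whose rows are data items and whose columns are features. A low rank representation of $X$ can be built from selected features, which are columns of $X$, or from extracted features, which are products $Xg$. He et al. (2019) combine the two kinds and search for the best combination under any unitarily invariant criterion.

One of their motivations is cost. An extracted feature depends on all the data, while a selected feature does not. Their search, however, evaluates its heuristics on the whole matrix, so this saving is not available while the representation is being computed. We study the most economical combination: a single extraction, with all the remaining work done by selection.

### 1.1 Earlier work and the state of the art

**Extraction.** Randomized PCA and Krylov methods access $X$ through products with vectors (Halko, Martinsson, and Tropp 2011; Bakshi, Clarkson, and Woodruff 2022; Zhang et al. 2026). Any method that uses only products needs at least $r$ of them for a rank-$r$ approximation.

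**Selection.** A few rows and columns give an additive error bound if they can be sampled by their lengths (Frieze, Kannan, and Vempala 2004). Relative error follows from adaptive sampling or leverage scores (Deshpande and Vempala 2006; Drineas, Mahoney, and Muthukrishnan 2008), whose computation involves the whole matrix. This can be avoided for special classes, such as positive semidefinite matrices (Musco and Woodruff 2017; Bakshi, Chepurko, and Woodruff 2020).

**Both together.** Divan and Gilles (2026) choose pivots from a sketch and then read only the pivot rows and columns. Their sketch has an independent block for each pivot, so it takes at least $r$ products. Pritchard et al. (2025) recycle one small sketch for all pivots. They report good accuracy with as few as five products, and note that the reuse complicates the analysis. We know of no published relative error guarantee for arbitrary matrices that uses one product and a number of reads depending only on $r$.

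### 1.2 Our results

Let $n_0=\min(m,n)$. For a unitarily invariant norm $\Theta$, let $\phi(M)$ be the norm of a matrix whose nonzero singular values are $M$ ones, normalized by $\phi(1)=1$. Define

$$\nu_\Theta(r)=\max_{1\le M\le n_0} M\cdot\min\Big(1,\frac{r}{\phi(M)}\Big)^2. \tag{1}$$

Table 1 gives examples.

| Norm | $\nu_\Theta(r)$, within a factor 2 |
|---|---|
| Nuclear | $r$ |
| Schatten $p$, $1\le p\le2$ | $\min(n_0,\ r^p)$ |
| Schatten $p$, $2\le p<\infty$ | $\min(n_0,\ r^2n_0^{1-2/p})$ |
| Spectral | $n_0$ |

Table 1: The number of reads needed with one extraction.

**The main contributions.**

- An algorithm that uses one Gaussian extraction and $\nu_\Theta(r)\,\mathrm{polylog}(n_0)$ reads, and selects rows whose span is within a factor 4 of rank-$r$ PCA. It depends on the norm only through the number of reads (Theorem 1).
- For the Schatten criteria with $0<p\le2$, an explicit rank-$r$ approximation within $1+\epsilon$ of PCA, from one extraction and $O_{p,\epsilon}(r^{\max(1,p)}\log^7 2r)$ reads (Theorem 2).
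- A lower bound of $\Omega(\nu_\Theta(r))$ reads for both tasks. It holds for every unitarily invariant norm, every constant approximation factor, and every $r$ above an absolute constant, even if the extraction is chosen adaptively (Theorem 3).

## 2 Hybrid access to a matrix

We write $\sigma_j(A)$ for the singular values of $A$ in decreasing order, padded with zeros, and $\sigma_j=\sigma_j(X)$. The rank-$r$ truncated SVD of $A$ is $[A]_r$, and $A_J$ consists of the rows of $A$ in the list $J$. The spectral norm is $\|A\|$ and the Schatten $p$-norm is $\|A\|_p$. We assume $1\le r\le n_0$.

A *criterion* $\Theta$ is a normalized unitarily invariant norm, in which case we set $q=1$, or a Schatten quasi-norm with $p<1$, in which case we set $q=p$. We use the following standard facts (Bhatia 1997; McCarthy 1967). A criterion is monotone in the singular values and satisfies $\Theta(A+B)^q\le\Theta(A)^q+\Theta(B)^q$. A normalized norm lies between the spectral and the nuclear norms. The best rank-$r$ error is the PCA error

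$$E_{\rm FE}=\Theta(X-[X]_r).$$

An algorithm has two operations. An **extraction** returns $Xg$ or $X^Tg$ for a vector $g$ of its choice. A **read** returns one row or one column. We consider two tasks with approximation factor $\alpha$.

- **Selection.** Return a list $J$ of rows that were read, such that $\Theta(X-XP)\le\alpha E_{\rm FE}$, where $P$ is the orthogonal projection onto the row space of $X_J$. Returning columns with the corresponding property is also allowed.
- **Approximation.** Return a matrix $\hat X$ of rank at most $r$, in factored form, with $\Theta(X-\hat X)\le\alpha E_{\rm FE}$.

Our algorithm selects rows. To select features, apply it to $X^T$.

### 2.1 Neither operation suffices alone

If $X$ has one nonzero entry in a random position, then $E_{\rm FE}=0$, and without extractions $\Omega(n_0)$ reads are needed to find that entry.

Now let $X$ have an $r\times r$ Gaussian block and zeros elsewhere. Again $E_{\rm FE}=0$. After fewer than $r$ operations of either kind, the left query vectors and the right query vectors each span fewer than $r$ dimensions. The compression of the block to the orthogonal complements of these spans is still Gaussian, so exact recovery has probability zero. Selection also needs $r$ rows or columns. Thus extraction alone needs $r$ products, and with one extraction both tasks need at least $r-1$ reads, for every criterion.

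## 3 Selection guided by one extraction

The algorithm computes $y=Xg$ once, for a standard Gaussian vector $g$. It then picks rows with probability proportional to the squared entries of $y$, each time removing from $y$ the part that the picked rows explain. An exact removal would need further products. We use an approximate removal that needs only a few columns.

Let $N\ge2$ be a power of two, and set

$$\gamma=\frac1{4\log_2N},\qquad h=\lceil 48/\gamma^2\rceil .$$

### 3.1 Sampling columns

Let $U$ be a matrix with $n$ rows $U_j$. The procedure Sample$(U,M)$ draws $j_1,\dots,j_M$ independently with probabilities $\pi_j=\|U_j\|^2/\|U\|_F^2$ and returns the diagonal matrix

$$D=\sum_{a=1}^M \frac{e_{j_a}e_{j_a}^T}{M\pi_{j_a}}.$$

It satisfies $\mathbb E D\preceq I$ and $\mathbb E DU=U$.

We use it when $U$ contains an $n\times d$ block $Q$ with orthonormal columns, $d\le N$, $\|U\|_F^2\le2d$ and $M\ge hd$. Call $D$ *good* if $G=Q^TDQ$ satisfies $\|G-I\|\le\sqrt\gamma$.

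The matrix Chernoff bound (Tropp 2012) concerns independent positive semidefinite $d\times d$ summands of norm at most $\rho$ whose sum has mean $I$. It states that the sum deviates from $I$ by more than $x\le1$ with probability at most $2de^{-x^2/(3\rho)}$. Here $\rho=2/h$, so $D$ is good with probability at least $1/2$.

Goodness can be checked without reading columns, and we redraw until it holds. This conditioning at most doubles the expectation of a nonnegative quantity. For a good $D$ we put

$$W=DQG^{-1},\qquad\text{so that}\quad Q^TW=I,\quad\|G^{-1}\|\le2. \tag{2}$$

### 3.2 The pivoting algorithm

```
Main:  draw g ~ N(0, I), extract y = Xg, return J = Pick(X, y, log2 N).

Pick(R, y, l):
1  if l = 0:
2      if y = 0, stop the run and return all rows picked so far.
3      Draw i with probability y_i^2/||y||^2, read row i, return (i).
4  J1 = Pick(R, y, l-1);   d = 2^(l-1).
5  Q = orthonormal basis (n x d) of the row space of R_J1.
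6  z = minimum norm solution of R_J1 z = y_J1;   U = [Q | sqrt(d) z/||z||].
7  D = a good Sample(U, hd);   W as in (2).
8  R' = R (I - W Q^T)(I + gamma D)^(1/2);   y' = y - R W Q^T z.
9  J2 = Pick(R', y', l-1).
10 return J1 followed by J2.
```

Figure 1: Selection from a single extraction.

The matrices $R$ are never formed. Computing $RW$ takes at most $hd$ columns of $R$. Once $RW$ is stored, a row or column of $R'$ is obtained from the same row or column of $R$, and hence from one read of $X$. Each level of the recursion reads at most $hN/2$ columns. The algorithm therefore uses $O(N\log^3N)$ reads and, apart from the extraction, $(m+n)\,\mathrm{poly}(N)$ expected arithmetic operations.

We call the random numbers used in Line 7 the *seeds*. Each call has its own seeds, independent of $g$.

**Proposition 1:** Consider a call Pick$(R,y,l)$, and let $J$ list the rows picked before it.

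a. The vector $y$ is in the column space of $R$.

b. $c^TR=0$ if and only if $c^TX$ is in the row space of $X_J$.

c. For fixed $X$, both $R$ and $Xg-y$ are functions of $J$, $X_Jg$ and the seeds.

In particular, the picked rows are linearly independent, and Lines 5 and 6 are well defined.

**Proof:** We use induction along the run.

- If $y=Rg'$, then $Q^Tz=Q^Tg'$. Hence $y'=R(I-WQ^T)g'$, which is in the column space of $R'$.
- Since $Q^TW=I$, we have $c^TR'=0$ exactly when $c^TR$ is in the row space of $R_{J_1}$. This gives b.
- Lines 5–8 use $g$ only through $y_{J_1}=X_{J_1}g-(Xg-y)_{J_1}$, apart from the term $y$ in $y'$. This gives c.

A picked row has $y_i\ne0$. By a and b it is independent of the earlier rows. The first pick in $J_1$ also shows that $z\ne0$. ■

### 3.3 Forming a rank-$r$ approximation

Given the output $J$, let $Q$ be an orthonormal basis of the row space of $X_J$, of dimension $d\le N$. Draw a good $D=$ Sample$(Q,h'd)$, where $h'\ge h$ is specified in the proof of Theorem 2. Form $W$ as in (2), read the sampled columns, and return

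$$\hat X=[XWQ^T]_r. \tag{3}$$

The columns of $\hat X$ are combinations of the sampled features.

## 4 The three bounds

Below, $C$ and $c$ denote positive absolute constants.

**Theorem 1:** Let $\Theta$ be a normalized unitarily invariant norm, and let $N$ be the least power of two above $C\nu_\Theta(r)\log^6(2n_0)$. For every $X$, the algorithm in Figure 1 solves Selection with factor 4, with probability at least $0.9$. It uses one extraction and $O(\nu_\Theta(r)\log^9(2n_0))$ reads.

**Theorem 2:** Let $0<p\le2$ and $\epsilon>0$. There are $N$ and $h'$, depending only on $r,p,\epsilon$, such that for every $X$ the matrix (3) satisfies

$$\|X-\hat X\|_p\le(1+\epsilon)\,\|X-[X]_r\|_p$$

with probability at least $0.8$. The computation uses one extraction and $O_{p,\epsilon}(r^{\max(1,p)}\log^7(2r))$ reads.

**Theorem 3:** There is an absolute constant $r_0$ with the following property. Let $\Theta$ be a normalized unitarily invariant norm, $\alpha\ge1$ and $r_0\le r\le n_0$. Suppose an algorithm uses at most one extraction and solves Selection or Approximation with factor $\alpha$, with probability at least $2/3$ on every $m\times n$ matrix. Then it needs at least $c\,\nu_\Theta(r)/\alpha^2$ reads in the worst case.

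### 4.1 Proofs of the upper bounds

We run the algorithm in continuous time. While it waits at Line 3 with vector $y$, row $i$ is picked at rate $y_i^2$. This does not change the law of the sequence of picks. If $y=0$, the process stays where it is.

Let $J_t$ be the list at time $t$, let $P_t$ project onto its row space, and put

$$\Delta_t=X(I-P_t),\qquad K_t=\Delta_t\Delta_t^T,\qquad H_t=K_t(I+2tK_t)^{-1}.$$

For the analysis only, the process continues after the $N$th pick with $y=\Delta_tg$. The picked rows remain independent, and $Xg-y$ remains a function of $J_t$, $X_{J_t}g$ and the seeds.

Lemmas 1 and 2 show that the residual becomes small as time passes. Lemmas 3–5 bound the number of picks made in that time.

**Lemma 1:** Let $\Psi\ge0$ be a function on lists that does not increase when a row is appended. Then $\mathbb E\Psi(J_t)$ is absolutely continuous, and for almost every $t$,

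$$\frac d{dt}\mathbb E\Psi(J_t)\le-\mathbb E\sum_i (H_t)_{ii}\,\big(\Psi(J_t)-\Psi(J_t,i)\big).$$

**Proof of Lemma 1:** Given $g$ and the seeds, the process is a finite Markov chain. Its forward equation, averaged over $g$ and the seeds, gives the formula with equality and with $y_i(t)^2$ in place of $(H_t)_{ii}$.

Let $\mathcal F_t$ be generated by the seeds, the picks and their times up to $t$, and $P_tg$. It suffices to show that $\mathbb E[y_i(t)^2\mid\mathcal F_t]\ge(H_t)_{ii}$.

Fix the seeds and a path of picks $i_1,\dots,i_l$ at times $t_1<\dots<t_l\le t$. Write $y(u)=Xg-\hat y(u)$. Given $g$, the density of this path on $[0,t]$ is

$$\prod_{a\le l} y_{i_a}(t_a^-)^2\ \exp\Big(-\int_0^t\|Xg-\hat y(u)\|^2du\Big).$$

By Proposition 1c, the product and all the vectors $\hat y(u)$ depend on $g$ only through $P_tg$. Given $\mathcal F_t$, the density of $g_\perp=(I-P_t)g$ is therefore proportional to

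$$\exp\big(-\tfrac12\|g_\perp\|^2-t\|\Delta_tg_\perp\|^2+\text{a linear function of }g_\perp\big).$$

This is a Gaussian density. Under it, $y(t)$ has covariance $\Delta_t(I+2t\Delta_t^T\Delta_t)^{-1}\Delta_t^T=H_t$. A second moment is at least the variance. ■

**Lemma 2:** Suppose $X$ has at most $k$ singular values greater than $\sigma>0$. Then for every $t>0$,

$$\mathbb E\,\#\{j:\sigma_j(\Delta_t)>2\sigma\}\le\frac{2k}{\sigma\sqrt t}.$$

**Proof of Lemma 2:** Put $\lambda=\sigma^2$ and $s=1/(2\lambda)$. For $t\le s$ the claim follows from $\sigma_j(\Delta_t)\le\sigma_j$, so assume $t>s$. Omitting the subscript $t$, define

$$F=K(I+2sK)^{-1},\qquad f(u)=\max(u-\lambda/2,\,0),\qquad\Psi=\operatorname{tr}f(F).$$

An eigenvalue $x$ of $K$ contributes nothing to $\Psi$ if $x\le\lambda$. It contributes at most $\lambda/2$ in all cases, and at least $0.3\lambda$ if $x>4\lambda$.

The matrix $F$ is the covariance of the Gaussian law $N(0,K)$ reweighted by $e^{-s\|\cdot\|^2}$. Picking row $i$ replaces $N(0,K)$ by its conditional law given that coordinate $i$ is zero. Conditioning commutes with reweighting, so $F$ becomes

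$$F'=F^{1/2}(I-vv^T)F^{1/2},\qquad v=F^{1/2}e_i/\sqrt{F_{ii}}.$$

The matrix $F'$ has the same eigenvalues as $(I-vv^T)F(I-vv^T)$. Apply Jensen's inequality to $f$ along each eigenvector of this compression in $v^\perp$. This gives

$$\operatorname{tr}f(F)-\operatorname{tr}f(F')\ge v^Tf(F)v.$$

With $\tau=t-s$ we have $H=F(I+2\tau F)^{-1}$, so $H_{ii}=F_{ii}\,v^T(I+2\tau F)^{-1}v$. The function $f$ is nondecreasing and $u\mapsto1/(1+2\tau u)$ is decreasing. Chebyshev's association inequality, for the spectral measure of $F$ at $v$, gives

$$H_{ii}\;v^Tf(F)v\ \ge\ F_{ii}\;v^Tf(F)(I+2\tau F)^{-1}v=(f(F)H)_{ii}.$$

Indices with $F_{ii}=0$ contribute zero on both sides. On the range of $f(F)$ the eigenvalues of $H$ are at least $\lambda/(1+2t\lambda)$. Summing over $i$ and applying Lemma 1,

$$\frac d{dt}\mathbb E\Psi\le-\mathbb E\operatorname{tr}\big(f(F)H\big)\le-\frac{\lambda}{1+2t\lambda}\,\mathbb E\Psi .$$

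At time $s$ we have $\Psi\le k\lambda/2$. Hence

$$\mathbb E\Psi\le\frac{k\lambda}2\sqrt{\frac2{1+2t\lambda}}\le\frac{k\lambda}{2\sigma\sqrt t}.$$

Dividing by $0.3\lambda$ proves the claim. ■

**Lemma 3:** Let $\|U\|_F^2=2d$, and let $B$ be a $d\times n$ matrix with orthonormal rows and $BU=0$. Let $D=$ Sample$(U,hd)$, without conditioning. Put $\Gamma=BDB^T$ and $\chi=\|(I+\Gamma)^{-1/2}BDU\|_F^2$. Then

$$\mathbb E\big[\det(I+\gamma\Gamma)\,e^{6\chi/\gamma}\big]\le e^{3\gamma d}.$$

**Proof of Lemma 3:** Let $M=hd$, $\beta_a=Be_{j_a}/\sqrt{M\pi_{j_a}}$ and $u_a=U^Te_{j_a}/\sqrt{M\pi_{j_a}}$. Then $\|u_a\|^2=2/h$. The matrix $\Gamma=\sum_a\beta_a\beta_a^T$ has mean at most $I$, and $S=BDU=\sum_a\beta_au_a^T$ has mean zero.

Use primes for an independent copy of the sample. Put $\Gamma_*=\Gamma+\Gamma'$ and $\chi_*=\|(\Gamma_*^+)^{1/2}(S-S')\|_F^2$. Then

$$\chi=\sup_Z\big\{2\langle Z,S\rangle-\langle Z,(I+\Gamma)Z\rangle\big\}\le\sup_Z\mathbb E'\big\{2\langle Z,S-S'\rangle-\langle Z,\Gamma_*Z\rangle\big\}\le\mathbb E'\chi_*.$$

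Let $\theta=6/\gamma$. By Jensen's inequality and $\Gamma\preceq\Gamma_*$, it suffices to bound $\mathbb E[\det(I+\gamma\Gamma_*)e^{\theta\chi_*}]$.

Swap each pair $j_a,j'_a$ according to an independent random sign $\varepsilon_a$. This preserves the distribution and leaves $\Gamma_*$ unchanged. It turns $\chi_*$ into a positive semidefinite quadratic form $\varepsilon^T\Xi\varepsilon$.

The matrix $(\Gamma_*^+)^{1/2}[\beta_1\cdots\beta_M\,\beta_1'\cdots\beta_M']$ has spectral norm at most 1 and squared Frobenius norm at most $d$. These two bounds give, respectively, $\|\Xi\|\le4/h$ and $\operatorname{tr}\Xi\le4d/h$. In particular $2\theta\|\Xi\|\le1/2$.

Write the exponential of the quadratic form as a Gaussian average of exponentials of linear forms, and use $\cosh x\le e^{x^2/2}$. This gives

$$\mathbb E_\varepsilon e^{\theta\varepsilon^T\Xi\varepsilon}\le\det(I-2\theta\Xi)^{-1/2}\le e^{2\theta\operatorname{tr}\Xi}\le e^{48d/(\gamma h)}\le e^{\gamma d}.$$

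Finally, let $\mathsf e_l$ denote the $l$th elementary symmetric function of the eigenvalues. The matrix $\Gamma_*$ is a sum of $2M$ independent, identically distributed rank-one matrices with mean at most $I/M$. The Cauchy–Binet formula gives

$$\mathbb E\,\mathsf e_l(\Gamma_*)=\binom{2M}{l}\,l!\;\mathsf e_l(\mathbb E\beta_1\beta_1^T)\le2^l\binom dl.$$

Thus $\mathbb E\det(I+\gamma\Gamma_*)\le(1+2\gamma)^d\le e^{2\gamma d}$. ■

For a list $J$ of $2^l$ rows, run Pick$(R,y,l)$ with its picks forced to be $J$. Let $w(R,y,J)$ be the product of the values $y_i^2$ at these picks. If one of the values is zero, we stop and set $w=0$.

**Lemma 4:** For every list $J$ of $N$ rows, $\mathbb E\,w(X,Xg,J)\le15^N\det(X_JX_J^T)$, where the expectation is over $g$ and the seeds.

**Proof of Lemma 4:** Fix $R$ and a vector $y$ in its column space. We show by induction on $l$ that, for lists of length $2^l$,

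$$\mathbb E\,w(R,y,J)\le A_l^{2^l}\det(R_JR_J^T)\Big(\frac{\|R_J^+y_J\|^2}{2^l}\Big)^{2^l}, \tag{4}$$

where $A_0=1$ and $A_l=2^{2^{-l}}e^{3.5\gamma}A_{l-1}$.

If the rows of $R_J$ are dependent, then $w=0$ by the argument of Proposition 1. Assume they are independent. For $l=0$, (4) is an equality.

For $l>0$, split $J$ into halves $J_1,J_2$ of length $d$. If $z=0$ then $w=0$, so assume $a=\|z\|^2>0$. Write

$$R_{J_2}(I-QQ^T)=LB,\qquad y_{J_2}-R_{J_2}z=L\zeta,$$

where $L$ is invertible and $B$ has orthonormal rows. Then

$$\det(R_JR_J^T)=\det(R_{J_1}R_{J_1}^T)\det(L)^2,\qquad\mathcal E:=\|R_J^+y_J\|^2=a+\|\zeta\|^2.$$

Put $\xi=Q^Tz$ and $Y=BW=BDQG^{-1}$, and let $\Gamma,\chi$ be as in Lemma 3. Since $Q^TW=I$,

$$R'_{J_2}=L(B-YQ^T)(I+\gamma D)^{1/2},\qquad y'_{J_2}=L(\zeta-Y\xi).$$

Multiplying out gives $R'_{J_2}R_{J_2}'^T=L\Sigma L^T$, with

$$\Sigma=I+\gamma\Gamma+Y(I-\gamma G)Y^T.$$

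The squared norm that appears in (4) for the second half is therefore

$$a'=(\zeta-Y\xi)^T\Sigma^{-1}(\zeta-Y\xi).$$

*The determinant.* We have $\Sigma\preceq I+\gamma\Gamma+YY^T$, $I+\gamma\Gamma\succeq\gamma(I+\Gamma)$ and $\|G^{-1}\|\le2$. Hence

$$\det\Sigma\le\det(I+\gamma\Gamma)\exp\operatorname{tr}\big(Y^T(I+\gamma\Gamma)^{-1}Y\big)\le\det(I+\gamma\Gamma)\,e^{4\chi/\gamma}.$$

*The norm.* Since $\gamma G\preceq I/2$ and $YG\xi=BDz$,

$$\Sigma\succeq(1-\gamma)I+\gamma(I+\Gamma)+\tfrac12YY^T,\qquad\zeta-Y\xi=\zeta-BDz-Y(I-G)\xi.$$

If $\Sigma\succeq\sum_iC_iC_i^T$ and $x=\sum_iC_iv_i$, then $x^T\Sigma^{-1}x\le\sum_i\|v_i\|^2$. Apply this to the three terms above, recalling that the last column of $U$ is $\sqrt{d/a}\,z$ and that $\|I-G\|^2\le\gamma$:

$$a'\le\frac{\|\zeta\|^2}{1-\gamma}+\frac{a\chi}{\gamma d}+2\gamma a.$$

So $a+a'\le\mathcal E\,(1+2\gamma+\chi/(\gamma d))$. By the inequality of the arithmetic and geometric means,

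$$\Big(\frac ad\Big)^d\Big(\frac{a'}d\Big)^d\le\Big(\frac{\mathcal E}{2d}\Big)^{2d}e^{4\gamma d+2\chi/\gamma}.$$

*Combining the halves.* With the picks forced, $Q$ and $z$ are deterministic. The weight of the first half is therefore independent of $D$ and of the weight of the second half. Apply (4) to the first half, and to the second half conditionally on $D$. Then average over $D$ by Lemma 3, with a factor 2 for the conditioning on goodness. This gives (4) with the constant $2e^{7\gamma d}A_{l-1}^{2d}=A_l^{2d}$, completing the induction.

At the top level $A_l\le2e^{7/8}<5$. The quantity $\|X_J^+X_Jg\|^2$ is chi-squared with $N$ degrees of freedom, and its $N$th moment is at most $(3N)^N$. ■

**Lemma 5:** Let $T>0$, and let $d\ge1$ be an integer with $d\ge\sum_j\min(1,T\sigma_j^2)$. If $N\ge Cd\log(2d)$, then with probability at least $0.98$ fewer than $N$ rows are picked by time $T$.

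**Proof of Lemma 5:** The picked rows are independent, so we may assume that $X$ has rank greater than $d$. Put $\lambda_j=\sigma_j^2$ and $\Lambda_l=\sum_{j\ge l}\lambda_j$. At most $d$ indices have $T\lambda_j\ge1$, so $T\Lambda_{d+1}\le d$. Let $t_l$ be the time of the $l$th pick.

We first show that the first $d$ picks come early. Fix $l\le d$ and $t\ge d/\Lambda_l$, and suppose $|J_t|=j<l$. By interlacing,

$$\operatorname{tr}H_t\ge\sum_{i>j}\frac{\lambda_i}{1+2t\lambda_i}\ge\frac{l-j}{4t}.$$

For the last inequality, if $2t\lambda_l\ge1$ then each index $j<i\le l$ contributes at least $1/(4t)$. Otherwise the indices $i\ge l$ together contribute at least $\Lambda_l/2\ge d/(2t)$.

Lemma 1 with $\Psi(J)=\max(l-|J|,0)$ now gives

$$\Pr(t_l>t)\le\mathbb E\Psi(J_t)\le d\,(t\Lambda_l/d)^{-1/4}.$$

Put $\kappa=d(100d^2)^4$. With probability at least $0.99$, we have $t_l\le\kappa/\Lambda_l$ for all $l\le d$.

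We bound the probability that these deadlines are met and that $t_N\le T$. Given $g$ and the seeds, the density of the first $N$ picks and their times is at most $w(X,Xg,J)$. The allowed set of times has volume at most

$$\frac{\kappa^d}{\Lambda_1\cdots\Lambda_d}\cdot\frac{T^{N-d}}{(N-d)!}.$$

By Lemma 4, the sum of $\mathbb Ew$ over all lists is at most $15^NN!\,\mathsf e_N(XX^T)$. In an increasing sequence of indices the $l$th one is at least $l$, so

$$\mathsf e_N(XX^T)\le\Lambda_1\cdots\Lambda_d\,\frac{\Lambda_{d+1}^{N-d}}{(N-d)!}.$$

The factors $\Lambda_1\cdots\Lambda_d$ cancel, and the probability is at most

$$15^N(N\kappa)^d\frac{d^{N-d}}{(N-d)!}\le(15N\kappa)^d\Big(\frac{15ed}{N-d}\Big)^{N-d}.$$

Since $\log\kappa=O(\log2d)$, this is below $0.01$ when $C$ is large enough. ■

From now on $\Delta=X(I-P)$ is the residual of the list returned in Figure 1.

**Lemma 6:** Let $k\ge1$ be an integer, let $\eta>0$, and put $\sqrt T=100k\log_2(2k)/\eta$. If $N$ satisfies the condition of Lemma 5, then with probability at least $0.9$,

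$$\sigma_j(\Delta)\le\max(2\sigma_{k+1},\ \eta/j)\quad\text{for all } j.$$

**Proof of Lemma 6:** For each power of two $j\le k$, apply Lemma 2 with $\sigma=\max(\sigma_{k+1},\eta/(4j))$. By Markov's inequality,

$$\Pr\big(\sigma_j(\Delta_T)>2\sigma\big)\le\frac{2k}{j\sigma\sqrt T}\le\frac{0.08}{\log_2(2k)}.$$

There are at most $\log_2(2k)$ such indices. If none of these events occurs, the stated bound holds for $\Delta_T$ at every $j\le k$, by monotonicity in $j$. For $j>k$ it follows from $\sigma_j(\Delta_T)\le\sigma_j$.

By Lemma 5, the returned list contains $J_T$ with probability at least $0.98$. Further picks cannot increase any singular value of the residual. ■

**Lemma 7:** Let $\Theta$ be a criterion. Suppose $X-\tilde X=Z_1+Z_2$, with $\Theta(Z_1)\le\omega$ and $\phi(r)\|Z_2\|\le\omega$. Then

$$\Theta(X-[\tilde X]_r)^q\le E_{\rm FE}^q+7\omega^q.$$

**Proof of Lemma 7:** Let $U,V$ hold the top $r$ left and right singular vectors of $\tilde X$. Put

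$$Z_4=(I-UU^T)Z_2(I-VV^T),\qquad Z_3=Z_2-Z_4,\qquad Z=\tilde X-[\tilde X]_r+Z_4.$$

The matrix $Z_3$ is a sum of two matrices of rank at most $r$ and spectral norm at most $\|Z_2\|$. Hence $\Theta(Z_3)^q\le2\omega^q$.

Consider $X^\#=[\tilde X]_r+\|Z_2\|\,UV^T+Z$. We have $U^TZ=0$, $ZV=0$ and $\|Z\|\le\sigma_r(\tilde X)+\|Z_2\|$. So $Z$ is an optimal rank-$r$ residual of $X^\#$. Moreover $X^\#-X=\|Z_2\|\,UV^T-Z_1-Z_3$. Therefore

$$\Theta(Z)^q\le\Theta(X^\#-[X]_r)^q\le E_{\rm FE}^q+4\omega^q.$$

The claim follows from $X-[\tilde X]_r=Z+Z_1+Z_3$. ■

If $E_{\rm FE}=0$, apply Lemma 6 with $k=d=r$ and let $\eta\to0$. Then $\Delta=0$ with probability at least $0.9$, and in that case $\hat X=X$. So in the next two proofs we scale $X$ to have $E_{\rm FE}=1$. The algorithm does not depend on this scaling. We will also use

$$\Theta(\Delta-[\Delta]_r)\le1, \tag{5}$$

which holds because $\sigma_j(\Delta)\le\sigma_j$ for all $j$.

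**Proof of Theorem 1:** Monotonicity gives $\sigma_{r+j}\,\phi(j)\le1$ for $j\le n_0$. Take $k=2r$ and $\eta=1/(1+\ln r)$, so that $T=O(r^2\log^42r)$ and $T\ge r^2$. By (1), $\min(1,r/\phi(j))^2\le\nu_\Theta(r)/j$. Also $\nu_\Theta(r)\ge r$, because $\phi(r)\le r$. Hence

$$\sum_j\min(1,T\sigma_j^2)\le r+\frac T{r^2}\sum_{j\le n_0}\frac{\nu_\Theta(r)}j=O\big(\nu_\Theta(r)\log^5(2n_0)\big).$$

So Lemma 6 applies to the stated $N$. On its event,

$$\Theta([\Delta]_r)\le2\sigma_{2r+1}\phi(r)+\eta\sum_{j\le r}\frac1j\le3.$$

Together with (5) this gives $\Theta(\Delta)\le4$. The number of reads is $O(N\log^3N)$. ■

**Proof of Theorem 2:** Here $q=\min(1,p)$. Let $0<\delta<1$, and take

$$k=r+\lceil r/\delta\rceil,\qquad\eta^p=\frac{\delta}{r^{1-q}(1+\ln r)}.$$

Since $\min(1,x^2)\le x^p$ for $x\ge0$,

$$\sum_j\min(1,T\sigma_j^2)\le r+T^{p/2}=O_{p,\delta}\big(r^{\max(1,p)}\log^32r\big).$$

So Lemma 6 applies with $N=O_{p,\delta}(r^{\max(1,p)}\log^42r)$.

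We have $\sigma_{k+1}^p\le\delta/r$ and $\sum_{j\le r}j^{-p}\le r^{1-q}(1+\ln r)$. On the event of Lemma 6 it follows that $\|[\Delta]_r\|_p^p\le5\delta$. By (5), $\|\Delta\|_p^p\le6$.

Now fix $J$ and consider the sample in Section 3.3. Since $\Delta Q=0$, before conditioning the matrix $\Delta DQ$ is a sum of independent terms with mean zero. Therefore

$$\mathbb E(\Delta DQ)(\Delta DQ)^T\preceq\Delta\Delta^T/h'.$$

Conditioning on goodness and using $\|G^{-1}\|\le2$ gives $\mathbb E(\Delta W)(\Delta W)^T\preceq8\Delta\Delta^T/h'$. The function $A\mapsto\operatorname{tr}A^{p/2}$ is concave and monotone on positive semidefinite matrices, so

$$\mathbb E\|\Delta W\|_p^p\le6\,(8/h')^{p/2}.$$

Take $h'=\max(h,\lceil8(60/\delta)^{2/p}\rceil)$. Then $\|\Delta W\|_p^p\le\delta$ with conditional probability at least $0.9$.

For $\tilde X=XWQ^T$ we have $X-\tilde X=\Delta-\Delta WQ^T$. Apply Lemma 7 with

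$$Z_1=[\Delta]_r-\Delta WQ^T,\qquad Z_2=\Delta-[\Delta]_r.$$

Since $\phi(r)\|Z_2\|\le\|[\Delta]_r\|_p$, we may take $\omega^q=2(5\delta)^{q/p}$. With probability at least $0.8$,

$$\|X-\hat X\|_p^q\le1+14(5\delta)^{q/p}.$$

This is at most $(1+\epsilon)^q$ for a suitable $\delta=\delta(p,\epsilon)$. The number of reads is $O(N\log^3N+Nh')$. ■

### 4.2 Proof of the lower bound

The idea is that among $r$ large directions, one is likely to respond to the extraction $r$ times more weakly than is typical. That direction then looks like noise.

**Proof of Theorem 3:** Let $M$ attain the maximum in (1). For a large absolute constant $C_0$, set $r_0=4C_0$ and

$$L=2\alpha\max(\phi(M),r),\qquad b=\lceil(C_0L/r)^2\rceil,\qquad B=\lfloor M/b\rfloor,\qquad\theta=\sqrt b/L.$$

Then $C_0/r\le\theta\le1/2$ and $M/b\ge\nu_\Theta(r)/(8C_0^2\alpha^2)$. If $B<2r$, the bound $r-1$ of Section 2.1 already proves the theorem. Assume $B\ge2r$. We show that $B/4$ reads do not suffice.

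*The instance.* Let $X$ have $B$ independent diagonal blocks of size $b\times b$, and zeros elsewhere.

- With probability $\pi=r/(16B)$ a block is *heavy*. It equals $Luv^T$, for independent uniform unit vectors $u,v$.
- Otherwise it is *light*. It equals $\rho O$, where $\rho$ is uniform on $[0,1]$ and $O$ is an independent uniformly distributed orthogonal matrix.

Let $\mathcal A$ be the event that at most $r$ blocks are heavy. Markov's inequality gives $\Pr(\mathcal A)\ge15/16$. On $\mathcal A$ we have $E_{\rm FE}\le\phi(M)$, so a successful output has spectral error at most $L/2$.

By averaging, we may fix the random choices of the algorithm. We may also assume that it makes exactly one extraction. Each block distribution is invariant under transposition, so the two kinds of extraction are treated in the same way, and we describe $Xg$.

We give the algorithm extra information. A read reveals the whole block that it meets. The extraction reveals the product of each block with the corresponding part of $g$, normalized to unit length. If that part is zero, any unit vector is used. Given the final transcript, the unread blocks are independent, each conditioned only on its own product.

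*A heavy block stays hidden.* For both types of block, the product has a uniform direction independent of its length. For a light block the length is uniform on $[0,1]$. For a heavy block it is distributed as $L|v_1|$.

The density of $|v_1|$ at $x$ is at least $c\sqrt b\,(1-x^2)^{(b-3)/2}$. Since $b/L^2\le1/4$, the density of $L|v_1|$ on $[0,1]$ is at least $c_1\theta$, for an absolute constant $0<c_1\le1$.

Call a block *quiet* if its product has length at most 1. By Bayes' rule, an unread quiet block is heavy with conditional probability at least $c_1\pi\theta/2$.

On $\mathcal A$, at least $B-r-B/4\ge B/4$ blocks are unread and quiet. Having that many such blocks is a property of the transcript, and it holds with probability at least $15/16$. Given such a transcript, the probability that none of these blocks is heavy is at most

$$\exp(-c_1\pi\theta B/8)\le\exp(-c_1C_0/128)\le0.01,$$

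if $C_0$ is large enough.

*A hidden block causes failure.* Condition also on the set of heavy blocks, and take the first one that is unread and quiet. For Selection, the returned rows or columns miss this block, so the spectral error is at least $L$.

For Approximation, negate the component of $v$ orthogonal to the query vector of the block. This preserves the transcript and the conditional law. It changes the block by at least $2\sqrt{L^2-1}>L$ in spectral norm. So with conditional probability at least $1/2$, the spectral error exceeds $L/2$.

In both cases the algorithm fails with probability at least

$$\tfrac{15}{16}\cdot0.99\cdot\tfrac12-\tfrac1{16}>\tfrac13.\qquad■$$

## 5 Relationship to previous work

The pairing of selection with extraction, and the treatment of all unitarily invariant criteria together, follow He et al. (2019). They count the features in the final representation and optimize it with full access to $X$. We count the operations needed to find a representation.

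Downdating a recycled sketch with rows and columns is the idea of Pritchard et al. (2025). Our algorithm differs from theirs in its random pivots, its recursive oversampling and its column rescaling, and we make no claim about their algorithm.

Sampling pivots by squared residuals appears in adaptive sampling (Deshpande and Vempala 2006), randomly pivoted Cholesky (Chen et al. 2025) and randomly pivoted LU (Gilles and Wilber 2026). Summing determinants over pivot sequences, as in Lemma 5, goes back to Deshpande and Vempala. Bounds free of the condition number for randomly pivoted Cholesky are given by Epperly (2026).

The matrix $W$ is the leverage score regression of Drineas, Mahoney, and Muthukrishnan (2008). Lemma 3 uses the symmetrization technique for self-normalized sums (de la Peña, Lai, and Shao 2009).

Two steps handle the dependence caused by reusing one vector. Lemma 1 shows that the vector remains exactly Gaussian given the history, with a covariance that does not depend on how accurately the sketch was downdated. Lemma 4 shows that approximate downdating costs only a constant factor per pivot. Lemma 2 then controls the whole singular value profile, which is why one algorithm serves every norm.

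## 6 Concluding remarks

A single extraction changes the cost of competing with PCA from $\Omega(n_0)$ reads to $\nu_\Theta(r)$ reads, up to logarithmic factors. For Selection this holds in every unitarily invariant norm. Among the Schatten norms, the cost of an explicit rank-$r$ approximation is independent of the dimensions exactly when $p\le2$, and it is nearly linear in $r$ exactly when $p\le1$.

Some questions remain open. For norms other than the Schatten norms with $p\le2$, our upper bound covers Selection only, and we do not know whether Approximation has the same cost. We have not optimized the logarithmic factors or the dependence on $\epsilon$. The analysis assumes exact arithmetic, and we have not tested the algorithm experimentally.

## References

Bakshi, A.; Chepurko, N.; and Woodruff, D. P. 2020. Robust and sample optimal algorithms for PSD low rank approximation. In *FOCS*.

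Bakshi, A.; Clarkson, K. L.; and Woodruff, D. P. 2022. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. In *STOC*.

Bhatia, R. 1997. *Matrix Analysis*. Springer.

Chen, Y.; Epperly, E. N.; Tropp, J. A.; and Webber, R. J. 2025. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics* 78.

de la Peña, V. H.; Lai, T. L.; and Shao, Q.-M. 2009. *Self-Normalized Processes*. Springer.

Deshpande, A., and Vempala, S. 2006. Adaptive sampling and fast low-rank matrix approximation. In *APPROX-RANDOM*.

Divan, R., and Gilles, M. A. 2026. Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287.

Drineas, P.; Mahoney, M. W.; and Muthukrishnan, S. 2008. Relative-error CUR matrix decompositions. *SIAM Journal on Matrix Analysis and Applications* 30(2):844–881.

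Epperly, E. N. 2026. A new analysis of the randomly pivoted Cholesky algorithm. Preprint (cited from memory; not used in the proofs).

Frieze, A.; Kannan, R.; and Vempala, S. 2004. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM* 51(6):1025–1041.

Gilles, M. A., and Wilber, H. 2026. Low-rank approximation by randomly pivoted LU. arXiv:2601.22344.

Halko, N.; Martinsson, P. G.; and Tropp, J. A. 2011. Finding structure with randomness. *SIAM Review* 53(2):217–288.

He, B.; Shah, S.; Maung, C.; Arnold, G.; Wan, G.; and Schweitzer, H. 2019. Heuristic search algorithm for dimensionality reduction optimally combining feature selection and feature extraction. In *AAAI'19*.

McCarthy, C. A. 1967. $c_p$. *Israel Journal of Mathematics* 5:249–271.

Musco, C., and Woodruff, D. P. 2017. Sublinear time low-rank approximation of positive semidefinite matrices. In *FOCS*.

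Pritchard, N.; Park, T.; Nakatsukasa, Y.; and Martinsson, P.-G. 2025. IterativeCUR: Large rank-adaptive approximation from a small recycled sketch. arXiv:2509.21963.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4):389–434.

Zhang, H.; Wu, W.; Zhang, C.; Li, Y.; Zheng, C.; Fang, C.; Li, H.; and Lin, Z. 2026. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.
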